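# Your Undivided Attention, Please!

Claude

*Autonomous unpublished manuscript*

## Abstract

The Attention Theorem of Gossner, Steiner, and Stewart gives conditions under which promoting an item never reduces the attention it accumulates from a decision-maker who inspects one item at a time. We determine how much of this conclusion survives when attention is divided. The decision-maker ranks $I\ge3$ items by an index, with fixed tie-breaking, and gives attention $w_r$ to the item in position $r$, where $w_1\ge\dots\ge w_I$. For every such profile, we find the exact fraction of its cumulative attention that a promoted item is sure to keep. It is $1$ if attention is undivided, $1/2$ if attention is split equally among several but not all items, and the trivial bound $w_I/w_1$ otherwise. If the weights are positive and not all equal, a one-period promotion can move an item permanently from first place to last. Unless attention is undivided or uniform, such a promotion can also take a satisficer's demand for the item from almost one to almost zero.

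**keywords:** divided attention, sequential sampling, rankings, bandits with multiple plays

**JEL codes:** D8, D91

## 1 Introduction

Attention is often shared. A shopper studies one product and glances at its neighbors. A laboratory tests several drugs in each round. A platform sends most of its traffic to the best-rated seller and some to the sellers below. Does an item gain from being pushed to the front in such settings?

Gossner, Steiner, and Stewart (2021), henceforth GSS, answer this question for a decision-maker who inspects one item per period. Suppose her strategy is stationary and satisfies independence of irrelevant alternatives (IIA), meaning that her assessment of a target item has no bearing on how she selects among its rivals. Their Attention Theorem states that steering her toward the target weakly raises its cumulative attention at every date, for every realization of the signals. Their results on bandits and on satisficing choice rest on this theorem.

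We find the exact limit of the theorem for index strategies with divided attention. In each period, the decision-maker ranks three or more items by an index of what she has learned about each, breaking ties in a fixed order. The item in position $r$ receives $w_r$ units of attention. A manipulation moves the target up the ranking and leaves the order of its rivals alone. The *guarantee* of the profile $w$ is the largest fraction of its baseline cumulative attention that the target keeps at every date, under every manipulation and every realization of the signals.

Theorem 1 shows that there are three regimes. With undivided attention, the guarantee is one, as GSS show. When attention is split equally among $m$ of the $I$ items, with $2\le m<I$, the guarantee is exactly one half, whatever $m$ and $I$ are. For every other profile it is $w_I/w_1$, which says only that the target cannot do worse than finish last. In particular, the Attention Theorem has no approximate version for nearly undivided attention. If each item other than the leader gets a small weight $\varepsilon$, the guarantee is of order $\varepsilon$.

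To see where one half comes from, think of a promotion as a loan of attention. With undivided attention, the target repays the loan at most once, because the rival it displaced takes back the lost time. With divided attention, that rival cannot catch up, since it can occupy only one slot. The target repays once when the slot it would have received goes to a third item. It repays again when the delayed rival finishes late. We prove that under an equal split it never repays a third time. Under an unequal split, a small delay can decide a race between two rivals, and its effect then grows without bound.

These losses are compatible with Bayesian learning about independent items. Conditional on the items' values, all three constants remain sharp for a decision-maker who ranks items by posterior expected value.

We then turn to choice. In a bandit with several plays per period and an index strategy, promotion can halve the target's cumulative demand at a given date, but it never reduces lifetime demand. The bound of one half is lost altogether if ties are redrawn at random in each period, or if the index strategy is replaced by a fully optimal one. In one-shot choice with threshold stopping, there is no positive lower bound on demand for any profile other than the undivided and the uniform ones.

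**Related literature** We take from GSS the question, the notion of manipulation, and the coupling that fixes each item's sequence of signals. Their counterexamples use strategies under which the choice between two rivals depends on the date or on the assessment of the target. Our rankings depend on neither, although the rivals' relative *shares* of attention do vary with the target's position.

Liang, Mu, and Syrgkanis (2022) study manipulation with Gaussian sources and a freely divisible budget of attention. They recover the conclusions of GSS when sources are substitutes, and show that those conclusions can fail under other patterns of correlation. Their agent can spend her whole budget on one source. Our failures occur with independent items and arise because she cannot.

Position weights are standard in the study of sponsored search (Varian, 2007). Bandits with several plays, of equal or unequal speeds, are studied by Pandelis and Teneketzis (1999), Glazebrook and Wilkinson (2000), and Dunn and Glazebrook (2004). That literature asks how well index strategies perform, and it is well known that they need not be optimal. Our examples are relatives of the anomalies of Graham (1969), in which an apparently helpful change lengthens a schedule on parallel machines. Graham bounds the completion time of the whole schedule, whereas we bound the service received by one favored item at every date.

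The proof of the one-half bound borrows two tools. One is the running minimum of an index, familiar as the prevailing charge of Weber (1992). The other is the observation of Crandall and Tartar (1980) that a map preserving order and sums is nonexpansive.

## 2 Simplified setting

We begin with two examples. Each has a target $i$ and two rivals, $X$ and $Y$. In each, the manipulation is a *single promotion*: the target is placed first in period 0, and the decision-maker (DM) is left alone afterwards.

### 2.1 Two items at a time

In each period $t=0,1,\dots$, the DM inspects the two items with the highest indices. Fix an integer $s\ge1$. After $x$ inspections of the item concerned, the indices are

$$
g^i(x)=\begin{cases}3&x=0,\\6&1\le x<s,\\1&x\ge s,\end{cases}\qquad
g^X(x)=\begin{cases}4&x<2s,\\0&x\ge 2s,\end{cases}\qquad
g^Y(x)=\begin{cases}5&x<s,\\2&x\ge s.\end{cases}\tag{1}
$$

The inspected pairs are as follows.

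| Periods | $0,\dots,s-1$ | $s,\dots,2s-1$ | $2s,\dots,3s-1$ | $3s,\dots$ |
|---|---|---|---|---|
| Baseline | $X,Y$ | $i,X$ | $i,Y$ | $i,Y$ |
| Single promotion | $i,Y$ | $X,Y$ | $X,Y$ | $i,Y$ |

The promotion gives the target $s$ early inspections at the expense of $X$. The target then loses $s$ inspections to $Y$ and another $s$ to $X$. In the first $3s$ periods it is inspected $2s$ times without the promotion and $s$ times with it. The shortfall is never made up.

### 2.2 Peripheral attention

Now let each item be independently good or bad. The DM is Bayesian and ranks the items by their posterior probability of being good. In each period she receives two symmetric binary signals about the leader and one about each other item. She chooses the first item whose log-odds reach a common threshold.

Measure log-odds in units of a large number $K$. A signal moves the log-odds of $i$, $X$, and $Y$ by $5$, $2$, and $3$ units, respectively. Their priors are $1$, $11.5$, and $11$, and the threshold is $56$. As $K\to\infty$, with probability tending to one, all items are good and all signals in the first eleven periods are correct. Consider this event.

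In the baseline, $X$ leads in periods $0,\dots,10$, and the log-odds of $(i,X,Y)$ at date $t\le 11$ are

$$(1+5t,\quad 11.5+4t,\quad 11+3t).$$

At $t=11$ they equal $(56,\,55.5,\,44)$, and the target is chosen.

After a single promotion, the log-odds at date 1 are $(11,\,13.5,\,14)$. The signal that $X$ missed has cost it the lead. From then on, $Y$ gains 6 units per period and the target gains 5. At $t=8$ the log-odds are $(46,\,27.5,\,56)$, and $Y$ is chosen.

Ex ante demand for the target thus falls from almost one to almost zero. The promotion has unseated a slow rival that was holding back a fast one.

## 3 Divided attention and its manipulation

There are $I\ge3$ items, labeled $1,\dots,I$. One of them, $i$, is the target, and the others are its rivals. An *attention profile* is a vector $w$ with $w_1\ge\dots\ge w_I\ge0$ and $w_1>0$. It is

- *undivided* if $w_2=0$;
- an *equal split* if $w_1=\dots=w_m>0=w_{m+1}$ for some $m$ with $2\le m<I$;
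- *uniform* if $w_1=w_I$.

Each item $j$ has a learning process $(\pi^j_x)_{x\ge0}$, where $\pi^j_x$ is the DM's assessment after $x$ units of attention to $j$. Her index for the item is $g^j(x)=G^j(\pi^j_x)$, for some real-valued function $G^j$. Following GSS, we compare strategies on a common realization of the learning processes. A *draw* is such a realization $g=(g^1,\dots,g^I)$. We allow any functions $g^j:[0,\infty)\to\mathbb R$ and any probability law over draws.

Under the *baseline strategy*, let $k^j(t)$ be the attention that $j$ receives before period $t$, so that $k(0)=0$. In period $t$, the DM ranks the items by $g^j(k^j(t))$, with ties going to the lower label. The item in position $r$ then receives $w_r$.

Under a *manipulated strategy*, cumulative attention is denoted $\hat k(t)$. In period $t$, the items are ranked by $g^j(\hat k^j(t))$ in the same way. The target may then be moved up by any number of places, with the order of the rivals unchanged. The move may be random and may depend on the date and the history. For undivided profiles, this is the manipulation that GSS consider, applied to an index strategy.

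The *guarantee* $\rho(w)$ is the largest $\rho$ such that

$$\hat k^i(t)\ge\rho\,k^i(t)\tag{2}$$

for every draw, every manipulated strategy, and every $t$. Since doing nothing is a manipulation, $\rho(w)\le1$.

**Theorem 1** (Divided Attention Theorem). *For every attention profile on $I\ge3$ items,*

$$
\rho(w)=\begin{cases}1&\text{if $w$ is undivided,}\\ 1/2&\text{if $w$ is an equal split,}\\ w_I/w_1&\text{otherwise.}\end{cases}
$$

*The same constants are obtained if the single promotion is the only manipulation allowed.*

Because (2) holds draw by draw, $\hat k^i(t)$ first-order stochastically dominates $\rho(w)k^i(t)$ under every law. This includes the law conditional on any profile of values of the items. The next lemma, proved in Appendix A.1, implies that the constants cannot be improved for Bayesian learners, even in expectation.

**Lemma 1** (Bayesian Lemma). *Fix an attention profile and a draw $g$.*

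1. *For every $\varepsilon>0$, there is a Bayesian model with independent binary values, and with each index a function of the posterior about its item, in which the draw is $g$ whenever all items are good. That event has probability at least $1-\varepsilon$.*
2. *For every $T$, there is a Bayesian model with independent, finitely supported values in which each index is the posterior expected value, and which has the following property. Conditional on one profile of values, the baseline and the single promotion produce the same rankings in periods $0,\dots,T$ as they do in $g$.*

We may therefore work with deterministic draws.

### 3.1 Equal splits

Normalize $w_1=1$, so that the DM inspects $m$ items per period. The following result bounds the effect of manipulation on all items by the attention that the target receives.

**Theorem 2.** *Let $w$ be an equal split with $w_1=1$. For every draw, every manipulated strategy, and every $t$,*

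$$\sum_j\big(k^j(t)-\hat k^j(t)\big)^+\le\hat k^i(t)\tag{3}$$

*and*

$$\hat k^j(t)\ge k^j\big(t-\hat k^i(t)\big)\quad\text{for every } j.\tag{4}$$

The argument of GSS uses the fact that the two processes coincide whenever they have given the target the same attention. This fails at date $2s$ in Section 2.1. We instead measure the distance between the processes and show that it can grow only while the target is being inspected.

For an integer $\kappa\ge0$, let

$$h^j(\kappa)=\min\{g^j(0),g^j(1),\dots,g^j(\kappa)\}.$$

For a vector $z$ of nonnegative integers, let $M(z)$ be the set of the $m$ items with the highest $h^j(z^j)$, with ties again going to the lower label. Each $h^j$ is nonincreasing, so

$$j\in M(z),\quad z'\ge z,\quad h^j(z'^j)=h^j(z^j)\quad\Longrightarrow\quad j\in M(z').\tag{5}$$

Define $\Phi(z)=z+\mathbf 1_{M(z)}$.

**Lemma 2** (Envelope Lemma). *Under a manipulated strategy, the set $S_t$ of items inspected in period $t$ satisfies $S_t\subset M(\hat k(t))\cup\{i\}$. Under the baseline strategy, $k(t+1)=\Phi(k(t))$.*

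*Proof.* Write $M_t=M(\hat k(t))$, $g^j_t=g^j(\hat k^j(t))$, and $h^j_t=h^j(\hat k^j(t))$. We show by induction that

$$g^j_t=h^j_t\quad\text{for every rival } j\notin M_t.\tag{6}$$

This holds at $t=0$. Suppose it holds at $t$, and take a rival $j\notin M_t$. Every $l\in M_t$ ranks above $j$ according to $h_t$. Since $g^l_t\ge h^l_t$ and $g^j_t=h^j_t$, the same is true according to $g_t$. It remains true after the target is moved up. Thus $j$ is not inspected, and $S_t\subset M_t\cup\{i\}$.

Now take a rival $j$ with $g^j_{t+1}>h^j_{t+1}$. Its running minimum has not changed in period $t$. It belongs to $M_t$, since otherwise it would not have been inspected and would still have $g^j=h^j$. By (5), $j\in M_{t+1}$. This proves (6) at $t+1$.

The baseline is a manipulated strategy for every choice of target. Applying the inclusion with two different targets gives $S_t\subset M(k(t))$, and both sets have $m$ elements. ∎

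**Lemma 3.** *The map $\Phi$ is nondecreasing, and for all $z,z'$,*

$$\sum_j\big(\Phi^j(z')-\Phi^j(z)\big)^+\le\sum_j(z'^j-z^j)^+ .$$

*Proof.* Let $z\le z'$. If $z^j<z'^j$, then $\Phi^j(z)\le z^j+1\le\Phi^j(z')$. If $z^j=z'^j$, then $\Phi^j(z)\le\Phi^j(z')$ by (5).

For the second claim we use the argument of Crandall and Tartar (1980). Let $y$ be the coordinatewise maximum of $z$ and $z'$. By monotonicity, $(\Phi^j(z')-\Phi^j(z))^+\le\Phi^j(y)-\Phi^j(z)$. Since $\Phi$ adds $m$ to the sum of the coordinates, the right-hand sides add up to $\sum_j(y^j-z^j)=\sum_j(z'^j-z^j)^+$. ∎

*Proof of Theorem 2.* Let $e_i$ be the $i$-th unit vector. The Envelope Lemma and $|S_t|=m$ give

$$
\begin{aligned}
\hat k(t+1)&=\Phi(\hat k(t))&&\text{if } i\notin S_t,\\
\hat k(t)\le \hat k(t+1)&\le\Phi(\hat k(t))+e_i&&\text{if } i\in S_t.
\end{aligned}
$$

Let $N(t)=\sum_j(\hat k^j(t)-k^j(t))^+$. By Lemma 3, $N$ does not increase in the first case and increases by at most one in the second. Hence $N(t)\le\hat k^i(t)$. The vectors $k(t)$ and $\hat k(t)$ have the same sum, so $N(t)$ equals the left-hand side of (3).

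We prove (4) by induction on $t$. It holds at $t=0$. If $i\notin S_t$, apply $\Phi$ to both sides of $\hat k(t)\ge k(t-\hat k^i(t))$. If $i\in S_t$, the left-hand side weakly increases and the right-hand side is unchanged. ∎

### 3.2 Unequal splits

When two positions carry different positive weights, an item whose index rises with attention can turn a small lead into a large one. The next two propositions, proved in Appendix A.1, show that this removes all protection.

**Proposition 1.** *Suppose $w_1>w_I>0$. There is a draw in which, from some period on, the target is always first under the baseline and always last under the single promotion.*

The proof passes a reversal of order from one pair of items to another. The promotion first lifts the target above a rival $X$. Because $X$ now receives less attention, it can be made to lose a contest with $Y$ that it wins in the baseline. Because $Y$ now receives more, it can be made to win a contest with the target that it loses in the baseline.

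**Proposition 2.** *Suppose $w_I=0$ and the positive weights are not all equal. For every $\varepsilon>0$, there are a draw and a date $t$ such that $\hat k^i(t)<\varepsilon k^i(t)$ under the single promotion.*

*Proof of Theorem 1.* The undivided case is due to GSS, and we recall their argument. The rivals are inspected in the same sequence in both processes. Hence $\hat k^i(t)=k^i(t)$ implies $\hat k(t)=k(t)$, and the target then receives at least as much in period $t$ under manipulation. The difference $\hat k^i-k^i$ moves in steps of $w_1$, so it cannot become negative. Equality holds if the target always has the highest index.

For an equal split, the term $j=i$ in (3) gives $k^i(t)\le2\hat k^i(t)$. To attain equality, add to the draw (1) $m-2$ items with constant index $7$ and $I-m-1$ items with constant index $-1$. The first group is always inspected and the second never is, so the table in Section 2.1 is unchanged.

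In the remaining cases, $\hat k^i(t)\ge w_It$ and $k^i(t)\le w_1t$ give $\rho(w)\ge w_I/w_1$. Equality is immediate if $w$ is uniform. It follows from Proposition 1, on letting $t\to\infty$, if $w_1>w_I>0$. It follows from Proposition 2 if $w_I=0$. ∎

## 4 Multi-armed bandits

Suppose the DM plays $m$ distinct arms in each period, where $2\le m<I$. She might be a retailer who stocks $m$ brands at a time. She plays the arms with the highest indices, and each index is a function of the outcomes of its own arm. Cumulative attention is then cumulative demand.

**Corollary 1.** *Under an index strategy with fixed tie-breaking, the following hold in every draw and for every manipulated strategy.*

1. *At every date, cumulative demand for the target is at least half its baseline level.*
2. *The $n$-th play of the target occurs at most $n-1$ periods later than in the baseline.*
3. *The total number of plays of the target over the infinite horizon is at least as large as in the baseline.*

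*The first bound is attained, and the second is attained for every $n\ge2$.*

*Proof.* The first statement is part of Theorem 1. For the second, suppose that $k^i(t)\ge n$ but $\hat k^i(t+n-1)\le n-1$. Then (4) gives $\hat k^i(t+n-1)\ge k^i(t)\ge n$, a contradiction. The third statement follows from the second. In Section 2.1, play number $s+1$ is moved from period $2s$ to period $3s$. ∎

For $s=1$, the sequences in (1) are nonincreasing. If they are read as deterministic rewards, they equal their own Gittins indices. The factor of one half is therefore attained by the Gittins rule.

### 4.1 Counterexample: optimal play

With one play per period, an index strategy is optimal, so the Attention Theorem covers an optimizing DM. With two plays this link is broken, and no fraction of cumulative demand is safe.

**Proposition 3.** *For every discount factor $\delta\in(0,1)$ and every $n\ge2$, there is a bandit with three arms, two plays per period, and deterministic rewards that has the following properties.*

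1. *Every optimal plan plays the target in each of periods $1,\dots,n$.*
2. *If the DM must play the target in period 0 and otherwise optimizes, she plays it in none of periods $1,\dots,n$.*

In the example, presented in Appendix A.2, the target offers a long project. The DM starts it early only so that it can overlap with another project once a second slot becomes free. The promotion delays the release of that slot and removes the reason to start early.

### 4.2 Counterexample: random rankings

GSS also cover ties broken afresh in each period, and attention drawn in proportion to positive indices. Theorem 2 extends to neither. Call a ranking a *Luce ranking* if, in each period, positions are filled from the top by sampling without replacement in proportion to the indices.

**Proposition 4.** *Let $w=(1,1,0)$, and let ties be broken uniformly at random, independently across periods. For every $\varepsilon>0$, there is a draw in which each of the following events has probability at least $1-\varepsilon$:*

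1. *under the baseline, the target is inspected in all but finitely many periods;*
2. *under the single promotion, it is inspected in only finitely many periods.*

*Both for this rule and for Luce rankings, the infimum of $\mathbb E\hat k^i(t)/\mathbb Ek^i(t)$ over draws and dates is zero.*

The construction is in Appendix B.

## 5 Manipulation of one-shot choice

We now adopt the stopping rule of GSS. Each item has an upper and a lower threshold for its assessment. The DM chooses the first item to reach its upper threshold, and takes an outside option if all items reach their lower thresholds. Demand for an item is the probability that it is chosen.

With undivided attention, Proposition 4 of GSS shows that manipulation weakly raises demand for the target at every profile of values. It requires a stationary baseline satisfying IIA, and strategies that do not inspect rejected items. With uniform attention, manipulation changes nothing. Every other profile admits a complete reversal.

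**Proposition 5.** *Suppose $I\ge3$ and $w$ is neither undivided nor uniform. For every $\varepsilon>0$, there are a Bayesian model with independent binary values, index functions, and thresholds such that ex ante demand for the target is at least $1-\varepsilon$ under the baseline and at most $\varepsilon$ under the single promotion. Conditional on all items being good, demand falls from one to zero.*

*Proof.* By Theorem 1, $\rho(w)<1$. There are thus a draw and a date $t$ at which the single promotion gives $\hat k^i(t)<k^i(t)$. Total attention is the same in both processes, so some rival $Y$ has $\hat k^Y(t)>k^Y(t)$.

Realize the draw as in part 1 of the Bayesian Lemma. In that construction, the log-odds of a good item rise by exactly $x$ after $x$ units of attention. Set the upper threshold for log-odds above the prior by $k^i(t)$ for the target, by $\hat k^Y(t)$ for $Y$, and by more than $w_1t$ for every other item. Set the lower thresholds anywhere below the priors.

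Suppose all items are good. Under the baseline, the target reaches its threshold by date $t$ and no rival does. Under the promotion, $Y$ reaches its threshold by date $t$ and the target does not. The event that all items are good has probability at least $1-\varepsilon$. ∎

The index functions in this proof need not be monotone in beliefs. Section 2.2 shows that the same reversal can occur when the DM simply favors the item most likely to be good.

## 6 Further application: constraints on joint inspection

The items that can be inspected together may be restricted by more than their number. A retailer may face a quota in each category as well as an overall limit. A laboratory may have to assign each drug under test to a separate site equipped for it. In both cases the feasible sets are the independent sets of a matroid (Oxley, 2011).

Suppose the DM goes down her ranking and gives one unit of attention to each item whose addition keeps the inspected set feasible. Rankings, manipulation, and the guarantee are defined as in Section 3. Assume that the target alone is feasible. A *circuit* is a minimal infeasible set.

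**Proposition 6.** *Under any matroid constraint, (3) and (4) hold. The guarantee is $1/2$ if the target belongs to a circuit with at least three elements, and $1$ otherwise.*

The proof is in Appendix A.3. The target is thus fully protected exactly when it competes with its rivals, if at all, for a single slot.

## 7 Summary and discussion

Among rank-based profiles on three or more items, the Attention Theorem holds only when attention is undivided or does not depend on rank. Equal splits preserve exactly half of the target's attention, as well as its lifetime total. All other profiles preserve only what the last position provides.

These are worst-case statements, as is the theorem whose limits they describe. They do not say that promotions usually backfire. They do identify a channel that is absent with undivided attention: promoting one item changes the progress of its rivals relative to each other, and the target can lose from that change.

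Two questions remain open. Our constructions for unequal splits use indices that rise with attention, and we do not know the guarantee when indices can only fall. We also do not know whether ex ante demand can fall when all items share one symmetric binary signal and one pair of thresholds, and the DM ranks them by posterior belief.

# Appendix

## A Proofs

### A.1 Proofs for Section 3

*Proof of the Bayesian Lemma.* For part 1, we may assume $\varepsilon<1$. Let each item be independently bad with probability $\varepsilon/I$. A bad item reveals itself at Poisson rate one per unit of attention, and a good item never produces news. After $x$ units without news, the log-odds that the item is good equal $\ell_0+x$, where $\ell_0$ is the prior log-odds. Set $G^j(\ell_0+x)=g^j(x)$ for $x\ge0$, and define $G^j$ arbitrarily elsewhere.

For part 2, let $E^j$ be the finite set of values taken by $k^j(t)$ and $\hat k^j(t)$ for $t\le T$. Choose distinct real numbers $u^j(x)$, for all $j$ and $x\in E^j$, ordered in the same way as the triples $(g^j(x),-j,x)$ are ordered lexicographically. These numbers reproduce every comparison between different items, with no ties.

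Fix $j$, write $E^j=\{x_1<\dots<x_n\}$, and let $K>0$. Give the item the value $u^j(x_l)$ with prior probability proportional to $e^{-Kx_l^2}$, independently of the other items. An item with this value reveals it at Poisson rate $2K(x_n-x_l)$ per unit of attention. After $x$ units without news, the posterior probability of $u^j(x_l)$ is proportional to

$$e^{-Kx_l^2-2K(x_n-x_l)x},\quad\text{and hence to}\quad e^{-K(x-x_l)^2}.$$

The posterior expected value at $x=x_l$ therefore converges to $u^j(x_l)$ as $K\to\infty$.

Take $K$ large enough that these expected values are ordered like the numbers $u^j(x)$. Condition on each item having the value with $l=n$, which never produces news. By induction on $t$, both strategies produce the same rankings as in $g$ through period $T$. ∎

*Proof of Proposition 1.* Throughout, the manipulation is the single promotion. Fix $r$ with $w_r>w_{r+1}$, and write $a=w_r$ and $b=w_{r+1}$.

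Call a draw *simple* if each $g^j(x)-x$ is a right-continuous step function with finitely many jumps. To add a jump of size $J$ at $x$ is to add $J$ to $g^j$ on $[x,\infty)$. In a simple draw, both processes have the following property.

> (P) If neither of two items crosses a jump in a period without promotion, their order in the next period is unchanged.

This holds because the higher item receives at least as much attention, so its index rises at least as much, and the rule for ties is fixed.

Since $w_I>0$, every item crosses all its jumps in finite time. By (P), each process then settles on a *final ranking*. If an item's final position is $q$, both its cumulative attention and its index at date $t$ equal $w_qt+O(1)$.

*Step 1: any item $z$ can be moved to the top, or to the bottom, of both final rankings, without changing the order of the other items in either.*

Add a jump of size $J$ to $z$ at a point that neither process reaches until both have crossed all existing jumps and the promotion is over. The dates at which the two processes cross this point do not depend on $J$. If $J$ is large and positive, $z$ is first in each process just after the crossing. If $J$ is large and negative, it is last. By (P), it keeps that position, and the order of any two other items is unaffected.

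Write $u\rhd v$ if some simple draw has $u$ above $v$ in the final baseline ranking and $v$ above $u$ in the final manipulated ranking.

*Step 2: if $u\rhd v$, then some simple draw has $u$ first and $v$ last in the final baseline ranking, and $v$ first and $u$ last in the final manipulated ranking.*

Apply Step 1 to the other $I-2$ items in turn, moving $r-1$ of them to the top and the rest to the bottom. Each such item $z$ now has the same final position in both processes. Let $\omega_z$ be the weight of that position. The final weights of $(u,v)$ are $(a,b)$ in the baseline and $(b,a)$ under manipulation.

Let $c=(a+b)/2$, and let $L$ be large. For each $z\notin\{u,v\}$, add a jump of size $(c-\omega_z)L$ at $\omega_zL$. In what follows, the terms $O(1)$ are bounded uniformly in $L$.

In either process, the first crossing of a new jump occurs at date $L+O(1)$. At that date, every $z\notin\{u,v\}$ is within $O(1)$ of its own new jump. Each item receives at least $w_I$ per period, so the last crossing also occurs at date $L+O(1)$. Just after it, every $z\notin\{u,v\}$ has index $cL+O(1)$. The indices of $(u,v)$ are $(aL,bL)+O(1)$ in the baseline and $(bL,aL)+O(1)$ under manipulation. Since $a>c>b$, the rankings are as claimed when $L$ is large. By (P), they are final.

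*Step 3: conclusion.*

Let $X$ and $Y$ be distinct rivals. Take a simple draw without jumps in which $X$ starts in position $r$ and the target in position $r+1$, with a gap in indices strictly between $0$ and $a-b$. In the baseline, $X$ stays above the target. The promotion gives the target $w_1\ge a$ and gives $X$ only $b$, so the target is above $X$ from period 1 on. Hence $X\rhd i$.

Apply Step 2 to $X\rhd i$. It makes $X$ first in the baseline and last under manipulation, so $X\rhd Y$. Apply it to $X\rhd Y$. It makes $Y$ last in the baseline and first under manipulation, so $i\rhd Y$. A third application, to $i\rhd Y$, proves the proposition. ∎

*Proof of Proposition 2.* Let $m<I$ be the number of positive weights, and let $r<m$ be the last position with $w_r>w_m$. Write $a=w_r$ and $b=w_{r+1}=\dots=w_m$. For a large integer $n$, let

$$
g^i(x)=0,\qquad g^X(x)=3+x,\qquad
g^Y(x)=\begin{cases}1&x<b,\\ 3+a-b/2+x&b\le x<bn,\\ -1&x\ge bn.\end{cases}
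$$

The other $I-3$ items have constant indices. Of these, $r-1$ have index $4+a(n+1)$, which exceeds the indices of $X$ and $Y$ through date $n$. A further $m-r-1$ have index $2$, and the remaining $I-m-1$ have index $-2$.

Initially, $X$ is in position $r$ and $Y$ is in position $m$. Outside the promotion, the target is in position $m+1$ until $Y$ has received $bn$ units, and in position $m$ afterwards.

In the baseline, at date 1, $X$ has index $3+a$ and $Y$ has index $3+a+b/2$. Thus $Y$ takes position $r$ and keeps it until it has received $bn$ units, which happens by date $2+bn/a$. Therefore

$$k^i(n)\ge b\,(n-2-bn/a).$$

Under the promotion, $X$ receives $b$ in period 0, while $Y$ is pushed to position $m+1$ and receives nothing. In period 1 they receive $a$ and $b$. At date 2, $X$ has index $3+a+b$ and $Y$ has index $3+a+b/2$. Thus $Y$ stays below $X$ and receives $b$ per period, so $\hat k^Y(n)=b(n-1)<bn$. Therefore $\hat k^i(n)=w_1$.

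Since $b<a$, the ratio $\hat k^i(n)/k^i(n)$ tends to zero as $n\to\infty$. ∎

### A.2 Proof for Section 4

*Proof of Proposition 3.* Choose $\eta\in(0,1)$ such that

$$\frac{\eta}{1-\delta}<\delta^{n+2}-\delta^{2n+2},\tag{7}$$

and let $K$ be large relative to $\delta$ and $n$.

A *project* of length $\ell\ge2$ and rate $y$ consists of $\ell$ successive plays of an arm. Each yields a *small payment* $y$. In addition, the first play costs $K\delta^{\ell-1}$ and the last pays $K$. If the project starts in period $t_0$ and ends in period $t_1\le\infty$, these additional amounts have discounted value $-K(\delta^{t_0+\ell-1}-\delta^{t_1})$. This is zero if the project is uninterrupted, and at most $-K\delta^{t_0+\ell-1}(1-\delta)$ otherwise.

The arms are as follows, and all plays not listed pay zero.

- Arm $X$ pays $K$ on each of its first $n+2$ plays.
- Arm $Y$ pays $K^2$ on its first play, and then offers a project of length $n$ and rate $1+\eta$.
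- The target yields a small payment of $1$ on its first play, and then offers a project of length $n+1$ and rate $1$.

Optimal plans exist because rewards are bounded and discounted. The small payments are worth at most $4/(1-\delta)$ in total.

*Baseline.* Consider three requirements: play $Y$ in period 0; play $X$ in periods $0,\dots,n+1$; and interrupt no project begun by period $n+2$. A plan that meets the first two and never interrupts a project maximizes every term involving $K$ at once. Violating any of the three loses at least $K\delta^{2n+2}(1-\delta)$ from those terms. For large $K$, every optimal plan therefore meets all three. In particular, exactly one of $i$ and $Y$ is played in each of periods $1,\dots,n+1$.

There are $2n+2$ small payments to collect. One plan meeting the requirements plays the target in periods $1,\dots,n+2$ and the project of $Y$ in periods $n+2,\dots,2n+1$. It interrupts nothing, and its small payments are worth at least

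$$\sum_{t=1}^{2n+1}\delta^t+\delta^{n+2}.$$

Now take a plan that meets the requirements and plays $Y$ in one of periods $1,\dots,n+1$. The first such period must be 1 or 2, since otherwise the target's project begins in period 2 and runs through period $n+2$. The project of $Y$ is then complete by period $n+1$. So this plan never collects two small payments in one period, and they are worth at most

$$\sum_{t=1}^{2n+2}\delta^t+\frac{\eta}{1-\delta}.$$

By (7), it is not optimal. Every optimal plan therefore plays the target in periods $1,\dots,n+1$.

*Manipulation.* The target is played in period 0. The other arm played then is $Y$, since postponing it loses at least $K^2(1-\delta)$ and gains at most $(K+4)/(1-\delta)$. Arguing as before, every optimal plan plays $X$ in periods $1,\dots,n+2$ and interrupts no project begun by period $n+2$.

In period 1, the DM must begin one of the two projects. She finishes it by period $n+1$, before she can begin the other. She thus collects at most one small payment per period. The best she can do is to collect all $2n+1$ of them in periods $1,\dots,2n+1$, with the $n$ larger ones first. This is feasible, and it requires beginning with $Y$. Hence the target is not played in periods $1,\dots,n$. ∎

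### A.3 Proof for Section 6

*Proof of Proposition 6.* We use three standard facts about matroids (Oxley, 2011). The greedy procedure always selects the same number of items. It omits an item exactly when that item forms a circuit with some items ranked above it. If $\{i,j\}$ is a circuit, exchanging $i$ and $j$ preserves the matroid.

Let $M(z)$ be the set selected greedily when items are ranked by $h^j(z^j)$. Property (5) holds because the set of items ranked above $j$ can only shrink. In the Envelope Lemma, a rival $j\notin M_t$ forms a circuit with items ranked above it according to $h_t$. By (6), those items also rank above it according to $g_t$, before and after the target is moved up. So $j$ is not inspected. The rest of Section 3.1 uses only (5) and the fact that all selected sets have the same size. This proves (3) and (4), and the guarantee is at least $1/2$.

Suppose the target lies in a circuit $Z$ containing two other items, $X$ and $Y$. Give these three items the indices in (1). Give the rest of $Z$ the constant index $7$, and all items outside $Z$ the constant index $-1$. In each period, exactly the lowest-ranked member of $Z$ is omitted from $Z$. The table in Section 2.1 applies, so the guarantee is $1/2$.

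Otherwise, let $P$ consist of the target and the items that form a two-element circuit with it. By the third fact, the circuits that meet $P$ are exactly the pairs within $P$. In each period the DM therefore inspects the highest-ranked member of $P$ and no other member. The argument for undivided attention applies to $P$, and the guarantee is $1$. ∎

## B Counterexample: random rankings

*Proof of Proposition 4.* Let $n$ be large and let $s=3n$. Modify (1) so that each item has a *block* of inspections during which its index is zero:

- $g^i(x)=0$ for $s\le x<s+3n$, and $g^i(x)=6$ afterwards;
- $g^X(x)=0$ for $2s\le x<2s+2n$, and $g^X(x)=4$ afterwards;
- $g^Y(x)=0$ for $3s\le x<3s+2n$, and $g^Y(x)=2$ afterwards.

All earlier values are as in (1), and so are positive. If exactly one item is in its block, it is not inspected. If two are, a fair coin decides which of them is inspected. If all three are, each is inspected with probability $2/3$. Each event described below as likely has probability tending to one as $n\to\infty$, by the law of large numbers.

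*Baseline.* At date $2s$, the cumulative attention of $(i,X,Y)$ is $(s,2s,s)$. The target and $X$ are at the start of their blocks, and $Y$ will reach its block at date $4s$. It is likely that $X$ wins $2n$ coin tosses while the target wins between $1.5n$ and $2.5n$. Then $X$ leaves its block within $4.5n<2s$ periods, and the target has at most $1.5n$ inspections left in its own.

From date $4s$, the target competes with $Y$, which needs $2n$ inspections. It is likely that the target leaves its block first. Then $Y$ stays at index zero forever, and the target is inspected in every later period.

*Single promotion.* At date $3s$, cumulative attention is $(s,2s,3s)$, so all three items are at the start of their blocks. It is likely that, when a rival first leaves its block, each item has received between $1.9n$ and $2.1n$ further inspections. The other rival then has at most $0.1n$ inspections left in its block, and the target has at least $0.9n$. It is likely that the rival leaves first. Then the target stays at index zero and is never inspected again.

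This proves the two numbered claims. They imply that

$$\liminf_{t\to\infty}\frac{\mathbb Ek^i(t)}{t}\ge1-\varepsilon\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{\mathbb E\hat k^i(t)}{t}\le\varepsilon,$$

so the ratio of the expectations can be made arbitrarily small at a finite date $t$.

Finally, fix such a draw and date, and consider the Luce ranking with indices $K^{g^j(x)}$. As $K\to\infty$, its law in each state converges to that of the ranking by $g$ with uniform tie-breaking. Only finitely many states can be reached by date $t$, so both expectations converge. The ratio can therefore be made arbitrarily small for Luce rankings as well. ∎
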